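# On the traveling inspector model with incomplete information on payoffs: a sharp threshold for uniqueness and tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted zero-sum traveling inspector game in which the gain and the penalty of each offense are known only to lie in a polygon, independently across offenses, and both players optimize against the worst case. Let $\beta$ be the discount factor, and suppose that the gain-to-penalty ratio of each offense is known up to a factor $\rho$. If $\beta(2\rho-1)\le1$, an exact stationary equilibrium can be computed in polynomial time, and the inspector's equilibrium value is unique in nondegenerate games. For all fixed rational $\beta$ and $\rho$ with $\beta(2\rho-1)>1$, uniqueness can fail, and computing a stationary $\epsilon$-equilibrium is PPAD-complete for a constant $\epsilon$, even when the sites are identical and the travel costs form a metric.

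*Keywords:* Stochastic games; Robust game theory; Inspection games; Computational complexity

## 1. Introduction

The traveling inspector model describes an inspector who visits one site per period and an opponent who decides where to break a regulation. The site visited last is the state, so the inspector alone controls the transitions. With known zero-sum payoffs, the game can be solved by linear programming. Kardeş [9] proposes a version in which the payoffs are known only to lie in a polytope, and treats it with a general nonconvex program.

In this paper, we ask how much payoff uncertainty the model can absorb before it stops behaving like a zero-sum game. We answer this for additive offenses whose gains and penalties are uncertain independently of one another. Suppose that the gain-to-penalty ratio of every offense is known up to a factor $\rho$. Our main result is that the dividing line is

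$$\rho^*=1+\frac{1-\beta}{2\beta}.$$

In words, the tolerable relative uncertainty is half the interest rate. For $\rho\le\rho^*$, equilibria are obtained from a contraction and can be computed exactly in polynomial time. For every fixed rational $\beta$ and $\rho>\rho^*$, there can be several equilibrium values, and computing an approximate equilibrium is PPAD-complete. The hard instances have identical sites, so the input is just a finite metric space.

The cause is a loss of monotonicity. In equilibrium, the inspector visits the cheapest sites just often enough to make offending there break even. If the next cheapest site becomes more expensive, offenses at the deterred sites become rarer. With known payoffs, this change is worth nothing to the inspector. With uncertain payoffs, an offense that breaks even in the violator's worst case is costly in the inspector's worst case. A higher continuation cost can then lower the inspector's current cost. The threshold is where this effect overcomes discounting.

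The next two subsections cover earlier work and the results that we quote. Section 2 defines the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 returns to the application.

### 1.1. Related literature

[14] solves zero-sum discounted games by a contraction, and [13] studies games with a single controller. The traveling inspector model is due to [6,7]. Robust equilibria are introduced by [1] for one-shot games and by [10] for stochastic games. [9] adds a formulation for polytopic payoff uncertainty and suggests the application studied here. [11] solves one-shot security games with several simultaneous attacks in polynomial time. Our Lemma 1 uses a threshold argument of the same kind.

[2,8] prove that stationary equilibria of general-sum turn-based games are PPAD-hard. [5] proves this for two-player single-controller games at constant accuracy, even for coarse correlated equilibria. That reduction is free to design the rewards and the transition law. In ours, the game is zero-sum in every scenario, the next state is the inspector's action, and only a symmetric distance matrix varies.

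For robust zero-sum games, the closest work is [12]. It obtains PPAD-hardness by embedding a bimatrix game in a single stage. It also gives a polynomial algorithm over a finite horizon when the worst-case correction to the payoff splits into one term per player. Our stage games are easy at every level of uncertainty. When only gains are uncertain, our correction depends on the violator's strategy alone. Theorem 2 thus shows that such a splitting does not make stationary discounted equilibria tractable.

We know of no earlier threshold for the inspector model. The idea that a uniqueness threshold can also be a computational threshold comes from spin systems [15,17], whose techniques we do not use.

### 1.2. Fixed points and circuits

All norms are maximum norms, and all data are rational and written in binary. We quote three results.

**(F1)** Let $f:[-1,1]^n\to[-1,1]^n$ have Lipschitz constant $1-2^{-N}$ and be computable in polynomial time. A point within $2^{-k}$ of its fixed point can be found in time polynomial in $n$, $N$, $k$ and the size of $f$. We use this recent theorem as quoted in [16, Theorem 10]. It is needed only when $\beta(2\rho-1)$ is not bounded away from 1.

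**(F2)** Consider a continuous self-map of a box that is affine on each cell of a polyhedral subdivision. Suppose that a cell containing a given point, and the affine map on it, can be found in polynomial time and have coefficients of size polynomial in the instance. Then finding an exact fixed point is in PPAD [4].

**(F3)** The following problem, Pure-Circuit, is PPAD-complete [3, Theorem 2.1]. We are given nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. We must assign $0$, $1$ or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

## 2. Notation and problem setup

The sites, which are also the states, are $1,\dots,n$. In state $s$, the inspector chooses a site $j$ and pays a travel cost $d_{sj}\ge0$, and the next state is $j$. We write $d_s$ for row $s$ of the cost matrix. The discount factor is $\beta\in(0,1)$.

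There is a finite set of *offenses*, and offense $k$ is located at site $j(k)$. Several offenses at one site represent levels of violation. Simultaneously with the inspector, the violator chooses any set of offenses. Committing $k$ transfers a gain $L_k$ from the inspector to the violator. If $j(k)$ is the site being inspected, a penalty $P_k$ is transferred back. We credit travel costs to the violator. This makes the game zero-sum and does not affect the violator's incentives.

The players know only that $(L_k,P_k)\in U_k$. Here $U_k$ is a convex polygon, possibly a segment or a point, contained in $\{0<L<P\}$. The uncertainty set of each state is the product of the $U_k$. Offense $k$ breaks even when its site is inspected with probability $L_k/P_k$. Let

$$\tau_k=\min_{U_k}L/P,\qquad \kappa_k=\max_{U_k}L/P.$$

The *spread* of the game is $\max_k\kappa_k/\tau_k$. Throughout, $\rho\ge1$ is a rational upper bound on the spread.

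A stationary strategy of the inspector gives a point $x_s$ of the simplex $\Delta\subset\mathbb R^n$ for each state. For the violator, only the probabilities $y_{sk}$ of committing each offense matter. As in [9], each player evaluates the mixed strategies in each state by that player's own worst case. Put

$$H_k^+(\xi)=\max_{U_k}(L-\xi P),\qquad H_k^-(\xi)=\min_{U_k}(L-\xi P).$$

The inspector's one-period cost is $x_s^Td_s+\sum_ky_{sk}H_k^+(x_{s,j(k)})$. The violator's one-period reward is the same expression with $H_k^-$. Robust values are the expected discounted sums of these quantities.

**Definition.** A stationary pair $(x,y)$ is an *$\epsilon$-equilibrium* if no player can gain more than $\epsilon$, from any initial state, by changing to another stationary strategy. It is an *equilibrium* if this holds with $\epsilon=0$.

For $u\in\mathbb R^n$, call $(x,y)$ a *stage equilibrium at $u$* if

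$$y_k=1\ \text{ when }x_{j(k)}<\tau_k,\qquad y_k=0\ \text{ when }x_{j(k)}>\tau_k,\tag{1}$$

and $x$ minimizes $x^Tu+\sum_ky_kH_k^+(x_{j(k)})$ over $\Delta$. The minimum is its *value*.

The violator has no influence on transitions, and $H_k^-(\xi)$ has the sign of $\tau_k-\xi$. By Bellman's equation, a stationary pair is therefore an equilibrium with inspector's value $v$ if and only if each $(x_s,y_s)$ is a stage equilibrium at $d_s+\beta v$ with value $v_s$.

## 3. Equilibria up to the threshold

We first solve the stage game. The function $H_k^+$ is convex and piecewise affine, so on $[0,\tau_k]$ it can be written as

$$H_k^+(\xi)=p\,(q-\xi)+\sum_ip_i\,(t_i-\xi)^+.\tag{2}$$

Here $p(q-\xi)$ is the piece active just to the left of $\tau_k$, the $t_i\in(0,\tau_k)$ are the kinks, and $p,p_i>0$. That piece comes from a vertex of $U_k$, so $\tau_k\le q\le\kappa_k$.

We attach to site $j(k)$ the *main item* $(p,\tau_k,q)$ and the *kink items* $(p_i,t_i,t_i)$. The middle entry of an item is its *threshold*. List all items of site $j$ as $(p_{ji},t_{ji},q_{ji})$, $i=1,\dots,N_j$, in order of nonincreasing thresholds. Every item satisfies $0<t_{ji}\le q_{ji}<1$ and $q_{ji}\le\rho t_{ji}$.

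The game is *nondegenerate* if no $H_k^+$ has a kink at $\tau_k$, the thresholds at each site are distinct, and no sum of thresholds from distinct sites equals 1. With one offense per site and interval uncertainty, this says only that no set of the $\tau_k$ sums to 1.

Let $B_{j0}=0$ and $B_{ji}=p_{j1}+\dots+p_{ji}$. Define a step function $\xi_j$ on $\mathbb R$, and a continuous function $\phi_j$ on $[0,\infty)$ with $\phi_j(0)=0$, as follows.

- On $(-\infty,0)$, $\xi_j=1$.
- On $[B_{j,i-1},B_{ji})$, $\xi_j=t_{ji}$ and $\phi_j$ has slope $q_{ji}$.
- On $[B_{jN_j},\infty)$, $\xi_j=0$ and $\phi_j$ is constant.

Set

$$\lambda(u)=\max\Big\{\lambda:\sum_j\xi_j(u_j-\lambda)<1\Big\},\qquad \Phi(u)=\lambda(u)+\sum_j\phi_j\big(u_j-\lambda(u)\big).$$

The maximum exists because each $\xi_j$ is nonincreasing and right-continuous. Moreover,

$$\min_ju_j-\max_jB_{jN_j}\le\lambda(u)\le\min_ju_j.\tag{3}$$

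**Lemma 1.** *For every $u$, there is a stage equilibrium with value $\Phi(u)$, computable in polynomial time for rational $u$. In a nondegenerate game, all stage equilibria at $u$ have this value and the same $y$.*

**Proof.** Consider the following conditions on $x\in\Delta$, numbers $\eta_{ji}\in[0,1]$ and $\lambda\in\mathbb R$:

$$\eta_{ji}=1\ \text{ if }x_j<t_{ji},\qquad \eta_{ji}=0\ \text{ if }x_j>t_{ji},\tag{4}$$

$$u_j-\sum_ip_{ji}\eta_{ji}\ge\lambda,\quad\text{with equality if }x_j>0.\tag{5}$$

Given a solution, let $y_k$ be the value of $\eta$ at the main item of $k$. Then (1) holds. Let $A_k(\xi)$ be the sum of $\eta\,p\,(q-\xi)$ over the items of $k$. We claim that the affine function $A_k$ is at most $y_kH_k^+$ on $[0,1]$, with equality at $x_{j(k)}$.

If $x_{j(k)}<\tau_k$, then $y_k=1$, and the claim follows from (2), (4) and the convexity of $H_k^+$. Otherwise the kink items have $\eta=0$, and either $y_k=0$ or $x_{j(k)}=\tau_k$. The claim again follows.

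By (5), $x$ minimizes $x^Tu+\sum_kA_k(x_{j(k)})$. Hence $(x,y)$ is a stage equilibrium, with value $\lambda+\sum_{j,i}\eta_{ji}p_{ji}q_{ji}$.

To solve (4)–(5), take $\lambda=\lambda(u)$ and $r_j=u_j-\lambda\ge0$, and set

$$p_{ji}\eta_{ji}=\min\{p_{ji},(r_j-B_{j,i-1})^+\}.\tag{6}$$

The number $\lambda(u)$ is characterized by $\sum_j\xi_j(r_j)<1\le\sum_j\xi_j(r_j-)$. We can thus choose $x\in\Delta$ with

$$\xi_j(r_j)\le x_j\le\xi_j(r_j-).\tag{7}$$

If $\eta_{ji}<1$, then $r_j<B_{ji}$ and so $x_j\ge t_{ji}$. If $\eta_{ji}>0$, then $r_j>B_{j,i-1}$ and so $x_j\le t_{ji}$. This gives (4). Also $\sum_ip_{ji}\eta_{ji}=\min\{r_j,B_{jN_j}\}$, and $x_j=0$ when $r_j>B_{jN_j}$. This gives (5). The value is $\Phi(u)$, and the construction requires only sorting and arithmetic.

Now let the game be nondegenerate, and take any stage equilibrium. The optimality conditions of the inspector's convex problem give a multiplier $\lambda$ and subgradients of the $H_k^+$, with right derivatives used at 0. If $y_k>0$, then $x_{j(k)}\le\tau_k$. Since there is no kink at $\tau_k$, formula (2) turns these subgradients into a solution $\eta$ of (4)–(5) that extends $y$.

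Put $r_j=u_j-\lambda\ge0$. The thresholds at $j$ are distinct, so $\eta_j$ consists of ones, then at most one fractional entry, then zeros. By (5), its weighted sum is $r_j$, unless $x_j=0$, in which case all entries are 1 and $r_j\ge B_{jN_j}$. Hence (6) holds, and (4)–(5) give (7). Summing (7) yields $\sum_j\xi_j(r_j)\le1\le\sum_j\xi_j(r_j-)$. The first inequality is strict by nondegeneracy. Thus $\lambda=\lambda(u)$, which determines $y$ and the value. □

**Lemma 2.** *Let $Q$ be a common denominator of the thresholds. Then $\Phi(u+c\mathbf 1)=\Phi(u)+c$, and $\Phi$ is piecewise affine with Lipschitz constant $\max\{1,\,2\rho(1-1/Q)-1\}$.*

**Proof.** The function $\lambda$ is monotone and satisfies $\lambda(u+c\mathbf 1)=\lambda(u)+c$. This gives the first claim and the continuity of $\lambda$ and $\Phi$.

The value $\lambda(u)$ is one of the numbers $u_j-B_{ji}$, and their order determines which one. Consider an open cell on which these numbers are distinct and have a fixed order. There $\lambda(u)=u_e-B_{ei}$ for some fixed $e$ and $i$. So $r_e=u_e-\lambda(u)$ is constant, and every other $r_j$ stays within one affine piece of $\phi_j$. Let $c_j$ be the slope of that piece, and put $c=\sum_{j\ne e}c_j$. On the cell,

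$$\Phi(u)=\sum_{j\ne e}c_ju_j+(1-c)u_e+\text{constant}.$$

We have $0\le c_j\le\rho\,\xi_j(r_j)$. The sum $\sum_j\xi_j(r_j)$ is a multiple of $1/Q$ and is less than 1, so $c\le\rho(1-1/Q)$. The absolute values of the coefficients add up to $c+|1-c|=\max\{1,2c-1\}$. The closed cells cover $\mathbb R^n$, which proves the bound. □

Define

$$T(v)_s=\Phi(d_s+\beta v).$$

By Lemma 1, every fixed point of $T$ is the inspector's value in an equilibrium, and that equilibrium can be computed from it in polynomial time. By (3), $|\Phi(u)-\min_ju_j|\le\sum_{j,i}p_{ji}$. Hence $T$ maps $[-R,R]^n$ into itself for $R=(1+\max d_{sj}+\sum p_{ji})/(1-\beta)$.

Sorting the numbers $d_{sj}+\beta v_j-B_{ji}$ for each $s$, with ties broken by the index $j$, identifies a full-dimensional closed cell that contains $v$. On that cell $T$ is affine, with coefficients of polynomial size. By (F2), computing an exact equilibrium is in PPAD at every spread.

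**Theorem 1.** *Suppose that $\beta(2\rho-1)\le1$. Then $T$ is a contraction, and an exact equilibrium can be computed in polynomial time, with $\beta$ and $\rho$ part of the input. If the game is nondegenerate, all equilibria have the same inspector's value and the same offense probabilities.*

**Proof.** By Lemma 2, $T$ has Lipschitz constant

$$\Gamma=\beta\max\{1,2\rho(1-1/Q)-1\}<1.$$

Let $v^*$ be its fixed point. In a nondegenerate game, Lemma 1 shows that every equilibrium value is a fixed point of $T$, and that it determines $y$. This proves the last claim.

On a full-dimensional closed cell containing $v^*$, write $T(v)=Mv+w$. Since $\|M\|\le\Gamma$, the system $(I-M)v^*=w$ is nonsingular. By Cramer's rule, the coordinates of $v^*$ have denominators at most $2^k$, for a known polynomial $k$ in the input size. They can be recovered by continued fractions from any approximation within $2^{-2k-2}$.

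If $\beta(2\rho-1)$ is bounded away from 1, polynomially many iterations of $T$ give such an approximation. In general, $\Gamma$ is a rational number of polynomial size, so $\Gamma\le1-2^{-N}$ for a polynomial $N$. We then apply (F1) to $z\mapsto T(Rz)/R$. □

## 4. Equilibria beyond the threshold

In this section, $\beta$ and $\rho$ are fixed rationals with $\beta(2\rho-1)>1$. Choose a rational $a$ with

$$\frac{1+\beta}{2\beta}<a<\min\{\rho,1/\beta\},$$

and put

$$b=a-1,\qquad g=\frac{\beta b}{1-\beta a},\qquad h=\frac1{2g(1+g)},\qquad C=\frac6{1-\beta a}.$$

Then $\beta a<1<\beta(a+b)$, and therefore $g>1$. Take an integer $m$ so large that

$$\kappa=\frac am,\qquad \tau=\frac2{2m+1}$$

satisfy $\kappa\le\rho\tau$ and $4\kappa C\le h$. In particular, $\tau<\kappa<1/4$ and $m\tau<1<(m+1)\tau$.

We use $n>m$ identical sites with one offense each. For a scale $p>0$, the uncertainty set is either

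$$U=[\tau p,\kappa p]\times\{p\}\qquad\text{or}\qquad U=\{\kappa p\}\times[p,\kappa p/\tau].$$

Only the gain is uncertain in the first case, and only the penalty in the second. In both cases, $H^+(\xi)=p(\kappa-\xi)$ and $H^-(\xi)=p'(\tau-\xi)$ with $p'\ge p$. The game is nondegenerate and has spread at most $\rho$.

Write $u_{(1)}\le u_{(2)}\le\cdots$ for the sorted entries of $u$. Then

$$\lambda(u)=\min\{u_{(1)},u_{(m+1)}-p\},\qquad \Phi(u)=\lambda(u)+\kappa\sum_j\min\{p,u_j-\lambda(u)\}.$$

For any list with more than $i$ entries, define

$$\Psi_i(u)=\kappa\,(u_{(1)}+\dots+u_{(i)})-b\,u_{(i+1)},$$

and write $\Psi=\Psi_m$. Substitution gives

$$\Phi(u)=(n\kappa-1)p+\Psi(u)\qquad\text{whenever }u_{(m+1)}-u_{(1)}\le p.\tag{8}$$

**Example.** Take two towns of $m$ sites each. Travel is free within a town and costs 1 between towns. Let $\Gamma_0=\beta(a+b)>1$ and $p\ge1+\Gamma_0$. Suppose that $v$ equals $v_1$ in the first town and $v_2$ in the second, and that $\zeta=\beta(v_1-v_2)$ satisfies $|\zeta|\le\Gamma_0$. By (8), applying $T$ replaces $\zeta$ by

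$$\tfrac12\Gamma_0\big(|\zeta+1|-|\zeta-1|\big).$$

This map fixes $0$, $\Gamma_0$ and $-\Gamma_0$. Since $T(v+c\mathbf 1)=T(v)+\beta c\mathbf 1$, each of these gives a fixed point of $T$. So the game has at least three equilibrium values, and the uniqueness in Theorem 1 fails for every $\rho>\rho^*$.

Below, the constants in $O(\cdot)$ depend only on $\beta$ and $\rho$. In particular, they do not depend on $n$.

**Lemma 3.** *Let $(x,y)$ be an $\epsilon$-equilibrium of a game with the identical sites above, and let $v$ be the inspector's optimal value against $y$. Then $\|T(v)-v\|=O(\epsilon)$.*

**Proof.** Fix a state $s$, drop it from the notation for strategies, and put $u=d_s+\beta v$. Against $y$, the inspector faces an ordinary Markov decision process, and

$$v_s=\lambda+\kappa p\sum_jy_j,\qquad\text{where }\lambda=\min_j(u_j-py_j).$$

Let $r_j=u_j-\lambda$ and $e_j=r_j-py_j\ge0$. Each player's loss relative to a best response is a discounted sum of nonnegative one-period losses. Keeping only the first period gives

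$$\sum_jx_je_j\le\epsilon,\qquad p\sum_j\big[(1-y_j)(\tau-x_j)^++y_j(x_j-\tau)^+\big]\le\epsilon.\tag{9}$$

We have $\min\{p,r_j\}-py_j=\min\{p(1-y_j),e_j\}\ge0$. Use the first bound in (9) for sites with $x_j\ge\tau/2$, and the second for the others. These differences then sum to at most $4\epsilon/\tau$, so

$$v_s=\lambda+\kappa\sum_j\min\{p,r_j\}+O(\epsilon).\tag{10}$$

Let $A$ consist of $m$ sites with the smallest $u_j$. At most $m$ sites have $x_j>1/(m+1)$. Over the remaining sites, the terms $(p-r_j)^+\le p(1-y_j)$ sum to $O(\epsilon)$, by (9) and $\tau>1/(m+1)$. The $m$ largest of all the terms $(p-r_j)^+$ are those in $A$. Hence

$$\sum_{j\notin A}(p-r_j)^+=O(\epsilon).\tag{11}$$

Together with $\lambda\le u_{(1)}$, this gives $\lambda\le\lambda(u)+O(\epsilon)$.

Suppose that $\lambda=\lambda(u)-\delta$ with $\delta>0$. Then $e_j\ge\delta$ for $j\notin A$, and $e_j+py_j\ge\delta$ for $j\in A$. Adding the two bounds in (9) gives

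$$2\epsilon\ge\delta\Big(\sum_{j\notin A}x_j+\sum_{j\in A}(x_j-\tau)^+\Big)\ge\delta(1-m\tau).$$

Thus $|\lambda-\lambda(u)|=O(\epsilon)$. Now replace $\lambda$ by $\lambda(u)$ in (10). Each of the $m$ terms in $A$ changes by $O(\epsilon)$. The other terms become $p$, a total change of $O(\epsilon)$ by (11). Therefore $v_s=\Phi(u)+O(\epsilon)$. □

**Theorem 2.** *Fix rationals $\beta\in(0,1)$ and $\rho$ with $\beta(2\rho-1)>1$. There is an $\epsilon>0$ such that computing an $\epsilon$-equilibrium of a game with discount factor $\beta$ and spread at most $\rho$ is PPAD-complete. Hardness holds under all of the following restrictions at once:*

1. *the sites are identical and have one offense each;*
2. *only the gain is uncertain (or, alternatively, only the penalty);*
3. *the travel costs form a metric;*
4. *all payoff data and travel costs come from a finite set depending only on $\beta$ and $\rho$.*

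**Proof.** Membership was shown in Section 3. For hardness, we reduce from Pure-Circuit.

The plan is to use clusters of $m$ sites as amplifiers of gain $-g$. Because distances are symmetric, a signal passes cleanly only from sites with near neighbors to sites with more distant ones. We close the cycles of the circuit with a weak two-way link and let the amplifiers make up for its loss.

*Step 1: the instance.* Put

$$\alpha=\frac{\beta^2\kappa b}{1-2\beta\kappa}<1,\qquad \sigma=\frac{\alpha h}2,\qquad W=2C+3,$$

and fix an even integer $K\ge2$ with $g^K\sigma\ge2h$. The *inputs* of a node $w$ are those of the gate whose output is $w$. For the output of a NOR gate, set $K_w=K$ and $\theta_w=0$. For the two outputs of a PURIFY gate, set $K_w=K+1$, with $\theta_w=\sigma/2$ for one and $\theta_w=-\sigma/2$ for the other.

Create $m+1$ *ground* sites. For each node $w$, create *clusters* $1,\dots,K_w$ of $m$ sites each, a *relay* and a *terminal*. One site of each cluster is its *head*. Every site $s$ has a level $\ell=\ell_s$ and a constant $c_s$, and we define symmetric weights $f_{sj}$ for $s\ne j$, as in the table.

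| Site $s$ | Level $\ell$ | $c_s$ | Weights $f_{sj}=f_{js}$ |
|---|---|---|---|
| ground | $0$ | $0$ | $0$ to the other ground sites |
| terminal of $w$ | $W$ | $(1-2\kappa)\ell$ | $\ell$ to $m-1$ ground sites; $0$ to the relay of $w$ |
| in cluster $i$ of $w$ | $(i+1)W$ | $(1-\kappa)\ell-b$ | $\ell$ within the cluster; $\ell+1+h$ to the first ground site; $\ell+1$ to the head of cluster $i-1$ if $i>1$; $\ell+1+\theta_w$ to the terminal of each input of $w$ if $i=1$ |
| relay of $w$ | $(K+3)W$ | $(1-2\kappa)\ell-b$ | $\ell$ to $m-2$ ground sites; $\ell+1$ to the head of cluster $K_w$ |

All other pairs of distinct sites have weight $(K+4)W$. Define

$$\pi_s=\frac{\beta c_s}{1+\beta-2\beta\kappa},\qquad f_{ss}=2\pi_s-D,\qquad d_{sj}=D+f_{sj}-\pi_s-\pi_j.$$

Take the constant $D\ge1$ so large that $f_{ss}\le-W$ for all $s$, and $2D/3\le d_{sj}\le4D/3$ for all $s\ne j$. Then $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Set $p=4\rho D$. Restrictions 1–4 hold.

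Every entry of the row $f_s$ is *low* (at most $\ell_s-W$), *middle* (in $[\ell_s,\ell_s+2]$) or *high* (at least $\ell_s+W$). The low entries are the diagonal and, for a relay or a terminal, the entry joining the two. The middle entries are the other entries listed in the table for $s$. Each row has at most two low entries, and at least $m+1$ entries that are low or middle. Using $m\kappa-b=1$, we also read off

$$|\Psi(f_s)-\kappa f_{ss}-c_s|\le b.\tag{12}$$

*Step 2: a change of variables.* Given an $\epsilon$-equilibrium, compute the vector $v$ of Lemma 3 by linear programming. From now on, $\epsilon$ is a sufficiently small constant. By Lemmas 2 and 3,

$$|v_s-v_j|\le(2\rho-1)\tfrac43D+O(\epsilon).$$

The entries of $d_s+\beta v$ therefore differ by at most $\frac83\rho D+O(\epsilon)\le p$, and (8) applies. Define $z$ by

$$\beta v=z+\pi+\gamma\mathbf 1,\qquad \gamma=\frac{\beta\,[(n\kappa-1)p+(1-\kappa)D]}{1-\beta}.$$

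Then $d_s+\beta v=f_s+z+(D-\pi_s+\gamma)\mathbf 1$. Lemma 3 and (8) give

$$z_s=\beta\Psi(f_s+z)+\beta\kappa D-(1+\beta)\pi_s+O(\epsilon).$$

By the choice of $\pi_s$, this is

$$z_s=\beta\,[\Psi(f_s+z)-\kappa f_{ss}-c_s]+O(\epsilon).\tag{13}$$

*Step 3: the bound $\|z\|\le C$.* Let $z^+$ and $z^-$ be the largest and smallest entries of $z$. We may assume that the error in (13) is at most 1. The function

$$\bar\Psi(u)=\kappa u_{(1)}+\kappa u_{(2)}+(1-2\kappa)u_{(m+1)}$$

is monotone and commutes with adding a constant. Also $\bar\Psi(u)-\Psi(u)=\kappa\sum_{i=3}^m(u_{(m+1)}-u_{(i)})\ge0$. At $u=f_s$ this difference is at most $2a$, because it involves only middle entries. Hence

$$\Psi(f_s+z)\le\bar\Psi(f_s)+z^+\le\Psi(f_s)+2a+z^+.$$

By (12), (13) and $\beta a<1$, we obtain $z^+\le\beta(z^++2a+b)+1\le\beta z^++4$. So $z^+\le4/(1-\beta)\le C$.

Order statistics are monotone, so $\Psi(f_s+z)\ge\Psi(f_s)+az^--bz^+$. Since $\beta b<1-\beta$, it follows that

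$$z^-\ge\beta az^--\beta bz^+-\beta b-1\ge\beta az^--6.$$

Thus $z^-\ge-C$.

As $W=2C+3$, adding $z$ to $f_s$ keeps the low entries below the middle ones, and the middle entries below the high ones. In (13), the low entries therefore have weight $\kappa$, and the high entries play no role.

*Step 4: the values at the sites.* For a ground site, (13) becomes

$$z_s=\beta\big[\kappa z_s+\Psi_{m-1}(z_j:j\ne s\text{ a ground site})\big]+O(\epsilon).$$

For a site in a cluster, it becomes

$$z_s=\beta\big[\kappa z_s+\Psi_{m-1}(z_j:j\ne s\text{ in the cluster};\ 1+\omega:\omega\in\Omega)+b\big]+O(\epsilon).\tag{14}$$

The list $\Omega$ contains $h$ plus the value of $z$ at the first ground site. In the first cluster of $w$, it also contains $\theta_w$ plus the value of $z$ at each input terminal. In a later cluster, it instead contains the value of $z$ at the preceding head.

Let $s$ and $j$ be two ground sites, or two sites of one cluster, with $z_s\ge z_j$. The list in the equation for $s$ is obtained from the list for $j$ by lowering one entry from $z_s$ to $z_j$. This raises $\Psi_{m-1}$ by at most $b(z_s-z_j)$. Therefore

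$$z_s-z_j\le\beta(\kappa+b)(z_s-z_j)+O(\epsilon).$$

Since $\beta(\kappa+b)<\beta a<1$, we get $z_s-z_j=O(\epsilon)$. The ground equation now reads $z_s=\beta z_s+O(\epsilon)$, so $z_s=O(\epsilon)$ at every ground site.

Write $Z_w$ and $Y_w$ for the values of $z$ at the terminal and the relay of $w$. At the terminal, (13) gives

$$Z_w=\beta\kappa(Z_w+Y_w)+O(\epsilon).\tag{15}$$

Hence $|Z_w|\le2\kappa C+O(\epsilon)\le h$.

Next consider a cluster, and let $\zeta$ be the value of $z$ at its head. By (14), $\zeta=\varphi(\zeta)+O(\epsilon)$, where $\varphi(\zeta)$ is the main term of (14) with all sites of the cluster set to $\zeta$. The function $\varphi$ is continuous and piecewise affine, with slopes at most $\beta a<1$. So $\zeta$ is within $O(\epsilon)$ of the unique fixed point of $\varphi$.

Let $\omega=\min\Omega$, and suppose that $\omega\ge-2gh=-1/(1+g)$. Then $-g\omega\le1+\omega$, and so

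$$\varphi(-g\omega)=\beta(-ag\omega-b\omega)=-g\omega.$$

Thus $\zeta=-g\omega+O(\epsilon)$. As $\omega\le h+O(\epsilon)$, we also get $\zeta\ge-2gh$, so the supposition passes to the next cluster. It holds in the first cluster because $|\theta_w|\le h$ and all terminal values are at most $h$ in absolute value.

Define

$$\chi(\zeta)=-g\min\{\zeta,h\},\qquad \zeta_w=\theta_w+\min\{Z_{w'}:w'\text{ an input of }w\}.$$

By induction over the at most $K+1$ clusters, the last head of $w$ has value $X_w=\chi^{K_w}(\zeta_w)+O(\epsilon)$, and $X_w\ge-2gh>-1/2$. The entry of this head is therefore the largest middle entry in the relay's row of (13). Hence

$$Y_w=\beta\kappa(Z_w+Y_w)-\beta bX_w+O(\epsilon).$$

Solving this together with (15) yields

$$Z_w=-\alpha\,\chi^{K_w}(\zeta_w)+O(\epsilon).\tag{16}$$

*Step 5: decoding.* The map $\chi$ reverses signs, and $|\chi(\zeta)|\ge g\min\{|\zeta|,h\}$. By the choice of $K$, the inequality $|\zeta_w|\ge\sigma/2$ implies $|\chi^{K_w}(\zeta_w)|\ge h$. In that case, (16) gives $|Z_w|\ge2\sigma-O(\epsilon)\ge\sigma$. The sign of $Z_w$ is then opposite to that of $\zeta_w$ for a NOR output, and equal to it for a PURIFY output.

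Assign 0 to node $w$ if $Z_w\ge\sigma$, assign 1 if $Z_w\le-\sigma$, and assign $\bot$ otherwise.

Let $w$ be the output of a NOR gate. If both inputs are 0, then $\zeta_w\ge\sigma$ and the output is 1. If some input is 1, then $\zeta_w\le-\sigma$ and the output is 0.

For a PURIFY gate with input value $Z$, the two outputs have $\zeta_w=Z\pm\sigma/2$. At least one of these numbers has absolute value at least $\sigma/2$, so at least one output lies in $\{0,1\}$. If $|Z|\ge\sigma$, both do, and both have the sign of $Z$.

The assignment therefore solves the Pure-Circuit instance, and (F3) completes the proof. □

## 5. Consequences for the security application

The two theorems can also be read with the uncertainty fixed and the discount factor varying.

**Corollary 1.** *Fix a rational $\rho>1$, and consider the games of Section 2 with spread at most $\rho$. Computing an exact equilibrium takes polynomial time when $\beta\le1/(2\rho-1)$, and is PPAD-complete for every fixed rational $\beta\in(1/(2\rho-1),1)$.*

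For instance, suppose that gains are known and $\beta=0.95$. The guarantees of Theorem 1 hold if each penalty is known up to a factor $39/38$, or about 2.6%. They fail in the worst case for any larger factor, the computational one unless PPAD has polynomial-time algorithms. More frequent inspections raise $\beta$ and lower this tolerance. The difficulty is specific to stationary play over an infinite horizon. Over a finite horizon, Lemma 1 and backward induction give an equilibrium at every spread, in time polynomial in the input and the horizon.

The hard instances with uncertain penalties also have a complete-information reading. The violator pays $\kappa p/\tau$ when caught, while the inspector recovers only $p$. Theorem 2 thus applies equally to known penalties of which a fixed fraction, at most $1-1/\rho$, is lost in collection.

Two restrictions should be kept in mind. First, the constant $\epsilon$ in Theorem 2 is small, and it is measured against the payoffs of one site, whereas the total payoff of a period can grow with the number of sites. Second, Theorem 1 uses additive offenses and a product of polygons. We do not know which polytopes that couple different offenses admit a similar threshold.
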